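# A Short Proof That Robust Provisioning of Virtual Private Networks Is NP-Hard

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Altın, Amaldi, Belotti, and Pınar that it is NP-hard to provision a Virtual Private Network when each demand follows a single path and at most Γ demands deviate from their nominal values. The reduction starts from Satisfiability, has no gadgets, and is verified by counting the nodes of a connected graph. For every fixed Γ ≥ 1, the same count shows that the problem is strongly NP-hard and, unless P = NP, has no polynomial time approximation scheme. This holds with unit edge costs and a single source whose demands share any fixed nonnegative nominal value and any fixed positive deviation. We also derive the compact formulations of the same authors without invoking the duality theorem of linear programming.

**Keywords:** virtual private networks; traffic uncertainty; robust optimization; NP-hardness; hitting set

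## 1. INTRODUCTION

A Virtual Private Network (VPN) connects the sites of a customer through capacity reserved on a public network. Routes and capacities are chosen before the traffic is known, so they must accommodate a whole set of traffic matrices.

The public network is a connected undirected graph $G=(V,E)$ with a cost $c_e\ge 0$ per unit of capacity on each edge. We are given terminals $Q\subseteq V$, and $S$ is the set of ordered pairs of distinct terminals. The task is to choose one path for each pair and a capacity for each edge, at minimum cost, so that every admissible traffic matrix fits. The *hose model* [7] bounds the total traffic at each terminal. The robust problem *Rob-G* of Altın et al. [2], which follows Bertsimas and Sim [4], gives each demand a nominal value $d'_{st}$ and a deviation $\hat d_{st}$, and lets at most Γ demands deviate at once. Since demands are nonnegative, the model asks that $\hat d_{st}\le d'_{st}$.

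Altın et al. give compact formulations for both models and prove that *Rob-G* is NP-hard. The hardness theorem is the only one of these results with a long proof, and it is our main subject. The closest earlier arguments are the following:

- The proof in [2] starts from 3-SAT with at most five occurrences per variable. It interlaces two 11-edge paths per variable with three 3-edge paths per clause, and has to exclude shortcuts through the resulting graph. It uses unit costs and Γ = 1, and treats $(d',\hat d)=(0,1)$ and $(1,1)$.
- Robust network design is known to contain the Steiner tree problem [5, 12], and in *Rob-G* this is the case Γ = 1, $(d',\hat d)=(0,1)$. This observation leaves the work to the hardness proof for Steiner trees, and its instances violate $\hat d\le d'$.
- With one source, Γ = 1, and equal positive demands, the objective is that of the *cable-trench* problem [13] with Steiner nodes, a case of the uniform cost-distance problem. These problems are NP-hard even when every node must be spanned [9], and they have no approximation scheme unless P = NP [3]. Hardness of *Rob-G* can thus also be imported from those separate reductions.

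We prove the theorem directly from Satisfiability (Proposition 3). The graph is the familiar one that encodes a covering problem as a Steiner tree problem, in the tradition of Karp [8], and we claim no novelty for it. The simplification comes from the fact that, on this graph, one routing minimizes both the nominal cost and the cost of protection. The two costs can therefore be bounded separately, and the optimum is obtained exactly, for all values of the demands at once. We need no bound on occurrences, no analysis of shortcuts, and no intermediate network design problem.

Section 2 states the models and reproves the two compact formulations. Section 3 contains the hardness proof, which uses only the definition of *Rob-G*, and extends it to every fixed Γ (Proposition 4). Section 4 concludes. Propositions 1–3 are numbered as in [2].

## 2. VPN PROVISIONING MODELS

A *routing* is a binary vector $y$, with a component $y^{st}_{ij}$ for each $(s,t)\in S$ and each orientation $(i,j)$ of an edge, such that

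$$\sum_{j:\{i,j\}\in E}(y^{st}_{ij}-y^{st}_{ji})=\begin{cases}1&i=s\\-1&i=t\\0&\text{otherwise}\end{cases}\qquad\forall\, i\in V,\ (s,t)\in S.\tag{1}$$

For $e=\{i,j\}$ we write $w^{st}_e=y^{st}_{ij}+y^{st}_{ji}$. Each problem below minimizes $\sum_e c_ex_e$ over routings $y$ and capacities $x\ge0$. The problems differ only in the constraint imposed on each $x_e$.

### 2.1. *The Hose Traffic Model*

In *Asym-G*, a matrix $d\ge0$ is admissible if $\sum_t d_{st}\le b_s^+$ and $\sum_t d_{ts}\le b_s^-$ for all $s\in Q$. In *Sym-G*, the condition is $\sum_t(d_{st}+d_{ts})\le b_s$. All bounds are nonnegative, and the constraint on edge $e$ is

$$\sum_{(s,t)\in S}d_{st}w^{st}_e\le x_e\qquad\text{for every admissible } d.\tag{2}$$

**Proposition 1.** *In* Asym-G, *constraint* (2) *holds if and only if there are $\omega^{s+}_e,\omega^{s-}_e\ge0$ with*

$$\sum_{s\in Q}(b_s^+\omega_e^{s+}+b_s^-\omega_e^{s-})\le x_e,\qquad \omega_e^{s+}+\omega_e^{t-}\ge w_e^{st}\quad\forall\,(s,t)\in S.$$

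*In* Sym-G, *it holds if and only if there are $\omega_e^s\ge0$ with $\sum_s b_s\omega_e^s\le x_e$ and $\omega_e^s+\omega_e^t\ge w_e^{st}$ for all $(s,t)\in S$.*

The proof in [2] is an application of linear programming duality. The one below is no shorter, but it is self-contained. It uses the classical quadratic penalty approach to duality; see, for example, [10].

**Proof.** Drop the index $e$. In both models the admissible set is $\{d\ge0: Md\le b\}$, where $M$ is a 0–1 matrix with two ones per column. The stated conditions read $\omega\ge0$, $M^\top\omega\ge w$, and $b^\top\omega\le x$. They imply (2), since $w^\top d\le\omega^\top Md\le\omega^\top b\le x$.

Conversely, assume (2). Write $z_+$ for the componentwise positive part of $z$, and for $k\ge1$ consider

$$f_k(\omega)=b^\top\omega+\tfrac k2\,\|(w-M^\top\omega)_+\|^2,\qquad\omega\ge0.$$

As $w\le2$, lowering to 2 any component of $\omega$ that exceeds 2 does not increase $f_k$. Hence $f_k$ has a minimizer $\omega^k$ with components in $[0,2]$. Its gradient there is $b-Md$, where $d=k(w-M^\top\omega^k)_+$. The gradient is nonnegative, and it vanishes wherever $\omega^k$ is positive. Thus $d$ is admissible and

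$$b^\top\omega^k=d^\top M^\top\omega^k\le d^\top w\le x,$$

where the first inequality holds because $d_{st}>0$ only if $(M^\top\omega^k)_{st}<w^{st}$. Moreover, $M^\top\omega^k\ge w-d/k$, and no component of $d$ exceeds the largest component of $b$. Any limit point of the $\omega^k$ therefore satisfies the conditions. ∎

### 2.2. *Robust VPN Provisioning*

In *Rob-G* we are given an integer $1\le\Gamma\le|S|$, and the constraint on edge $e$ is

$$\sum_{(s,t)\in S}d'_{st}w_e^{st}+\max_{T\subseteq S,\ |T|\le\Gamma}\ \sum_{(s,t)\in T}\hat d_{st}w_e^{st}\le x_e.\tag{3}$$

**Proposition 2.** *Constraint* (3) *holds if and only if there are $\pi_e^0,\pi_e^{st}\ge0$ with*

$$\sum_{(s,t)\in S}d'_{st}w_e^{st}+\Gamma\pi_e^0+\sum_{(s,t)\in S}\pi_e^{st}\le x_e,\qquad\pi_e^0+\pi_e^{st}\ge\hat d_{st}w_e^{st}\quad\forall\,(s,t)\in S.$$

**Proof.** We use the standard threshold formula for a sum of largest entries [4, 11]. Let $h_{st}=\hat d_{st}w_e^{st}$. If the $\pi$ are nonnegative and $\pi_e^0+\pi_e^{st}\ge h_{st}$ for all pairs, then $\sum_Th_{st}\le\Gamma\pi_e^0+\sum_S\pi_e^{st}$ whenever $|T|\le\Gamma$. Equality holds when $T$ indexes Γ largest entries of $h$, $\pi^0_e$ is the smallest of them, and $\pi_e^{st}=(h_{st}-\pi_e^0)_+$. ∎

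## 3. HARDNESS OF THE ROBUST PROBLEM

By (1), the support of $y^{st}$ contains a path from $s$ to $t$. Deleting the other arcs preserves (3), so we may assume that each pair is routed on a simple path. We write $|P|$ for the number of edges of a subgraph $P$.

Throughout this section, $\lambda\ge0$ and $\mu>0$ are arbitrary fixed rationals. They will be the nominal value and the deviation of every nonzero demand. The two cases of [2] are $(\lambda,\mu)=(0,1)$ and $(1,1)$, and the requirement $\hat d\le d'$ is met whenever $\mu\le\lambda$.

### 3.1. *The Reduction*

**Proposition 3.** Rob-G *is strongly NP-hard, even if all edge costs are* 1, Γ = 1, *and all nonzero demands leave the same terminal and have nominal value λ and deviation μ.*

**Proof.** Let $C_1,\dots,C_m$ be nonempty subsets of a finite set $L$, and let $\tau$ be the minimum size of a *hitting set*, that is, a subset of $L$ meeting every $C_i$. Computing $\tau$ decides Satisfiability, which is NP-complete [6]. Indeed, for a formula in $n$ variables, take as sets the clauses and the $n$ pairs of complementary literals. The hitting sets of size $n$ are then exactly the satisfying assignments.

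Let $G$ have a root $r$, a node for each element of $L$, and nodes $t_1,\dots,t_m$. Join $r$ to every element of $L$, and join $t_i$ to every element of $C_i$. The terminals are $r,t_1,\dots,t_m$. Each pair $(r,t_i)$ has nominal demand λ and deviation μ, and all other pairs have zero demand and zero deviation. We show that the optimal cost is

$$2\lambda m+\mu(m+\tau),\tag{4}$$

which determines $\tau$.

Let $P_i$ be the path from $r$ to $t_i$. By (3), an edge lying on $k\ge1$ of these paths needs capacity $\lambda k+\mu$, and any other edge needs none. The cost of the routing is therefore

$$\lambda\sum_{i=1}^m|P_i|+\mu\,|P_1\cup\dots\cup P_m|.\tag{5}$$

Each $P_i$ has at least two edges, and its next-to-last node lies in $C_i$. Hence the union of the paths contains $r$, the $m$ nodes $t_i$, and a hitting set. Being connected and having at least $1+m+\tau$ nodes, it has at least $m+\tau$ edges. So (5) is at least (4).

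Conversely, route each demand along $r,\ell_i,t_i$, where $\ell_i\in C_i$ belongs to a fixed minimum hitting set. Every path has two edges and the union has at most $m+\tau$ edges, so (5) is at most (4). ∎

The lower bound holds for arbitrary paths, which is why no detours have to be excluded. That step is delicate in [2], where every other route between the two terminals of a variable is asserted to have more than 11 edges. Suppose that one clause is attached to the second edges of the paths of two literals $p$ and $q$, and another clause to the tenth edge of $p$ and the fourth edge of $q$. Leaving the path of $p$ through the first clause and returning through the second gives a route with at most $1+2+3+2+2=10$ edges. That assertion thus needs an adjustment of the gadgets, while the theorem itself stands by Proposition 3.

The zero demands in our instances are inessential. Giving each of those pairs nominal demand 1 and deviation 0 merely adds the sum of their distances in $G$ to the optimal cost.

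### 3.2. *Larger Values of Γ*

The next result is not needed for the theorem of [2]. Its second part uses the following theorem of Alimonti and Kann [1]: for some $\delta>0$, no polynomial time algorithm approximates minimum vertex cover in cubic graphs within a factor $1+\delta$, unless P = NP.

**Proposition 4.** *For every fixed integer $\Gamma\ge1$,* Rob-G *is strongly NP-hard and, unless* P = NP, *has no polynomial time approximation scheme. Both statements hold even if all edge costs are* 1 *and all nonzero demands leave the same terminal and have nominal value λ and deviation μ.*

**Proof.** In the graph above, replace each $t_i$ by Γ copies $t_i^1,\dots,t_i^\Gamma$ with the same neighbors and the same demand from $r$. Call the paths to $t_1^g,\dots,t_m^g$ *group* $g$, and let $H_g$ be the hitting set formed by their next-to-last nodes.

An edge lying on $k$ of the $\Gamma m$ paths needs capacity $\lambda k+\mu\min\{k,\Gamma\}$, and at most $\min\{k,\Gamma\}$ groups use it. The total cost is thus at least the sum of (5) over the groups. Counting nodes in each group as before, we find that it is at least

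$$\Gamma\bigl(2\lambda m+\mu(m+\min_g|H_g|)\bigr).\tag{6}$$

Now route all copies of $t_i$ through $\ell_i$. The nominal traffic costs $2\lambda\Gamma m$. The deviations cost μ on each of the $\Gamma m$ last edges, and at most $\mu\Gamma$ on each of at most $\tau$ edges at $r$. Together with (6), this shows that the optimum is exactly Γ times (4), which proves strong NP-hardness.

Finally, let the $C_i$ be the edges of a cubic graph, so that hitting sets are vertex covers and $m\le3\tau$. By (6), a solution within a factor $1+\varepsilon$ of the optimum yields a vertex cover $H_g$ with

$$\mu(|H_g|-\tau)\le\varepsilon\bigl(2\lambda m+\mu(m+\tau)\bigr)\le\varepsilon(6\lambda+4\mu)\tau.$$

For $\varepsilon=\delta\mu/(6\lambda+4\mu)$, this cover has size at most $(1+\delta)\tau$. ∎

## 4. CONCLUDING REMARKS

The NP-hardness of *Rob-G* follows from two facts: a path between nonadjacent nodes has at least two edges, and a connected graph on $N$ nodes has at least $N-1$ edges. They give the exact optimum (4) for every nominal value $\lambda\ge0$ and every deviation $\mu>0$, and copying the terminals extends the result to every fixed Γ.

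The graphs in [2] have maximum degree three, a feature that is not part of the theorem stated there. Ours have unbounded degree, but they are bipartite and every node is within distance two of the single source. Our reduction also does not address the case in which Γ is a fixed fraction of $|S|$, as in the experiments of [2].
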